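\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Probabilistic Scheduling for Erasure-coded Storage: A Proof by One Random Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A request for an erasure-coded file must be sent to $k$ distinct storage nodes. Xiang, Lan, Aggarwal and Chen showed that any node selection probabilities in $[0,1]$ that sum to $k$ and vanish off the nodes holding the file can be realized by a random set of exactly $k$ such nodes. Their latency bound and their optimization rest on this theorem. We prove it in full from one observation: a random exchange of a single node multiplies the error in every selection probability by $1-1/k$. A distribution of least error therefore has no error. The proof needs no duality, induction or ordering of the nodes. It is much shorter than the original proof, although it is not shorter than Madow's classical argument by systematic sampling. As consequences, we recover Sampford's closed-form distribution and, for stable first-come-first-served queues with Poisson arrivals and finite third service moments, the latency bound.
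\end{abstract}

\section{Introduction}

\subsection{Motivation}

A storage system that uses an $(n,k)$ maximum distance separable (MDS) code can rebuild a file from any $k$ of its $n$ chunks. A scheduler can thus balance load by sending each request to a random set of $k$ nodes. Such a policy has $\binom nk$ parameters, but the load it creates depends only on the $n$ probabilities $\pi_j$ with which individual nodes are selected. Theorem~1 of Xiang, Lan, Aggarwal and Chen \cite{XLAC} says that the evident constraints, $0\le\pi_j\le1$ and $\sum_j\pi_j=k$, are the only ones. This lets them bound and optimize latency in terms of the $\pi_j$ alone.

The idea of this paper can be seen on a $(4,2)$ code with target $\pi=(0.9,0.6,0.3,0.2)$. Start from the policy that always selects $\{1,2\}$. Nodes 1 and 2 are overused by $0.1$ and $0.4$, and nodes 3 and 4 are underused by $0.3$ and $0.2$. Now draw one node $l$ with probability $\pi_l/2$. If it is node 3 or 4, let it replace node 1 or node 2, with odds $1:4$. The selection probabilities become $(0.95,0.8,0.15,0.1)$, exactly halfway from $(1,1,0,0)$ to the target. We show that every policy can be improved in the same way.

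\subsection{Related Work}

The theorem is older than its use in storage. It describes the convex hull of the $0/1$ vectors with $k$ ones, and it has several known proofs.

{\bf Linear programming duality.} The proof in \cite{XLAC} is an induction on the number of nodes. Each step builds a new probability vector by water-filling and applies the Farkas--Minkowski theorem twice. The monograph \cite{AL} also derives the result from that theorem.

{\bf Systematic sampling and pairwise rounding.} The shortest proof we know is due to Madow \cite{Madow}. Put $s_j=\pi_1+\dots+\pi_j$ and let $U$ be uniform on $[0,1)$. The increments $\lfloor s_j+U\rfloor-\lfloor s_{j-1}+U\rfloor$ lie in $\{0,1\}$, sum to $k$ and have means $\pi_j$. A version of this construction is used for caches in \cite{IY}. Another short proof moves mass between two fractional coordinates until one becomes integral, and then repeats \cite{DT,Srinivasan}. This is the constructive form of the standard extreme-point argument.

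{\bf Sampford's design and exchange chains.} The work closest to ours is Sampford's explicit distribution with the prescribed marginals \cite{Sampford}. The identity (\ref{eq:w}) below is familiar in its analysis; see, e.g., \cite[Sec.~3.3]{Correa}. Random exchanges are also well known. They are used to sample Bernoulli variables conditioned on their sum \cite{HJJ}, in reservoir sampling \cite{Chao}, and in randomized cache replacement \cite{ST}. We are not aware of an earlier proof of the theorem from the exact contraction (\ref{eq:contract}).

\subsection{Our Contributions}

We give a self-contained proof of \cite[Theorem~1]{XLAC} for all code parameters, placements and real probabilities, including the values 0 and 1. Every set in the proof has $k$ distinct nodes by construction, so only the marginals have to be checked, and this takes one line of algebra. The only outside fact used is that a continuous function on a compact set has a minimum.

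This removes the duality, induction and water-filling of the original proof. It also avoids the ordering, partial sums and rounding of Madow's proof, and the recursion of pairwise rounding. The price is the use of compactness. Madow's argument can be written in fewer lines and gives an exact sampler directly, so we fall short of a proof that is simpler than his in every respect.

Two known results follow. Sampford's formula comes from a symmetry of the exchange. The latency bound of \cite{XLAC} is included with its short derivation, for which we claim no novelty. The convergence of the optimization algorithm in \cite{XLAC} is a separate question and is not treated here.

\section{System Model}\label{sec:sys}

There are $m$ nodes and $r$ files. File $i$ is encoded with an $(n_i,k_i)$ MDS code, $k_i\ge1$, and one chunk is stored on each node of a set $\cS_i\subseteq\{1,\dots,m\}$ of size $n_i$.

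\begin{definition}
A {\em probabilistic scheduling policy} specifies, for each file $i$, a probability distribution on the $k_i$-element subsets of $\cS_i$. Each request for file $i$ independently draws a set $\cA_i$ from this distribution and joins the queue of every node in $\cA_i$. The {\em marginals} of the policy are the numbers $\PP(j\in\cA_i)$.
\end{definition}

The remaining assumptions are needed only for the latency bound. Requests for the files arrive as independent Poisson processes of rates $\lambda_i$. Each node serves its queue in order of arrival, and a request ends when all its $k_i$ chunks have been served. Service times are independent of one another and of the arrivals and dispatch decisions. At node $j$ they are distributed as ${\bf X}_j$, with mean $1/\mu_j$, variance $\sigma_j^2$ and finite third moment.

\section{Probabilistic Scheduling and Its Latency}

\subsection{Probabilistic scheduling}

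\begin{theorem}\label{th:main}
Given real numbers $\pi_{i,j}$, there is a probabilistic scheduling policy with $\PP(j\in\cA_i)=\pi_{i,j}$ for all $i,j$ if and only if, for every $i$,
\begin{equation}\label{eq:cond}
\pi_{i,j}\in[0,1],\quad \sum_{j=1}^m\pi_{i,j}=k_i,\quad \pi_{i,j}=0\ \text{ for } j\notin\cS_i .
\end{equation}
\end{theorem}

The proof is in Appendix~A. To see why it works, fix a file and drop the index $i$. A node that switches on at rate $\pi_j$ and off at rate $1-\pi_j$ is on for a fraction $\pi_j$ of the time. Whenever the set $\cA$ of nodes that are on has size $k$, the total rates of switching off and on are equal:
\begin{equation}\label{eq:w}
w(\cA):=\sum_{j\in\cA}(1-\pi_j)=k-\sum_{j\in\cA}\pi_j=\sum_{l\notin\cA}\pi_l .
\end{equation}
So the switches can be made in pairs, and the size never changes.

The same calculation identifies an explicit policy, as shown in Appendix~B. If all $\pi_j$ are 0 or 1, the policy is a single set. Otherwise we have the following.

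\begin{corollary}[Sampford \cite{Sampford}]\label{th:sampford}
Suppose that $\pi$ satisfies (\ref{eq:cond}) and is not a $0/1$ vector. Then the distribution on $k$-element subsets of $\cS$ proportional to
\begin{equation}\label{eq:f}
f(\cA)=w(\cA)\prod_{j\in\cA}\pi_j\prod_{j\in\cS\setminus\cA}(1-\pi_j)
\end{equation}
is well defined and has marginals $\pi$.
\end{corollary}

\subsection{Latency analysis and upper bound}

Let $\Lambda_j=\sum_i\lambda_i\pi_{i,j}$ and $\rho_j=\Lambda_j/\mu_j$. For $\rho_j<1$, put
\begin{align}
q_j&=\frac1{\mu_j}+\frac{\Lambda_j\EE[{\bf X}_j^2]}{2(1-\rho_j)},\label{eq:q}\\
v_j&=\sigma_j^2+\frac{\Lambda_j\EE[{\bf X}_j^3]}{3(1-\rho_j)}+\frac{\Lambda_j^2\,\EE[{\bf X}_j^2]^2}{4(1-\rho_j)^2}.\label{eq:v}
\end{align}

\begin{corollary}[\cite{XLAC}]\label{th:latency}
In the model of Section~\ref{sec:sys}, suppose that (\ref{eq:cond}) holds and $\rho_j<1$ for all $j$. Then a policy with marginals $\pi_{i,j}$ exists. Under any such policy, the steady-state mean latency $\bar T_i$ of file $i$ satisfies, for every $z\in\mathbb{R}$,
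\begin{equation}\label{eq:bound}
\bar T_i\le z+\sum_{j\in\cS_i}\frac{\pi_{i,j}}2\Big[q_j-z+\sqrt{(q_j-z)^2+v_j}\Big].
\end{equation}
\end{corollary}

The derivation is in Appendix~C. It follows \cite{XLAC}, which adapts the order-statistic bound of \cite{BNT}.

\section{Conclusions}

The characterization of probabilistic scheduling follows from one balance: for any set of $k$ nodes, the overuse of the members equals the underuse of the others. A random exchange turns this balance into a contraction toward the target probabilities. The contraction proves that a policy exists, and it explains why Sampford's weights give the right marginals.

\appendix

\subsection{Proof of Theorem \ref{th:main}}

The files can be treated separately, so we drop the index $i$. The conditions are necessary because $\cA\subseteq\cS$ and $\sum_j\PP(j\in\cA)=\EE|\cA|=k$.

Conversely, assume (\ref{eq:cond}), which implies $|\cS|\ge k$. The distributions on $k$-element subsets of $\cS$ form a nonempty compact simplex. Choose one whose vector of marginals $x$ is closest to $\pi$, draw $\cA$ from it, and form $\cA'$ by the following {\em exchange}.

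\begin{quote}
Independently of $\cA$, draw $l\in\cS$ with probability $\pi_l/k$. If $l\in\cA$, change nothing. Otherwise let $l$ replace one member $j\in\cA$, chosen with probability $(1-\pi_j)/w(\cA)$.
\end{quote}

By (\ref{eq:w}), given $\cA$, a replacement occurs with probability $w(\cA)/k$; in particular, we never divide by zero. Hence each member $j$ leaves with probability $(1-\pi_j)/k$, and each nonmember $j$ enters with probability $\pi_j/k$. The set $\cA'$ is again a $k$-element subset of $\cS$, and its marginals are
\[
x_j'=x_j-x_j\frac{1-\pi_j}{k}+(1-x_j)\frac{\pi_j}{k}=x_j+\frac{\pi_j-x_j}{k}.
\]
That is,
\begin{equation}\label{eq:contract}
x'-\pi=\Big(1-\frac1k\Big)(x-\pi).
\end{equation}
Since $x'$ cannot be closer to $\pi$ than $x$ is, $x=\pi$. $\square$

\subsection{Proof of Corollary \ref{th:sampford}}

Since $w(\cA)=0$ would make $\pi$ the indicator vector of $\cA$, we have $w(\cA)>0$ for every $\cA$. At most $k$ of the $\pi_j$ equal 1, and at least $k$ are positive. So some $k$-element set contains all nodes with $\pi_j=1$ and none with $\pi_j=0$. On this set $f>0$, and thus $f$ can be normalized.

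Let $\cB$ be obtained from $\cA$ by replacing $j$ with $l\in\cS\setminus\cA$. The exchange takes $\cA$ to $\cB$ with probability $\pi_l(1-\pi_j)/(k\,w(\cA))$. Multiplying by $f(\cA)$ gives
\[
\frac{\pi_j(1-\pi_j)\,\pi_l(1-\pi_l)}{k}\prod_{h\in\cA\cap\cB}\pi_h\prod_{h\in\cS\setminus(\cA\cup\cB)}(1-\pi_h),
\]
which is symmetric in $\cA$ and $\cB$. The exchange therefore preserves the distribution proportional to $f$, so its marginals satisfy $x'=x$. The calculation leading to (\ref{eq:contract}) holds for every distribution, and it now gives $x=\pi$. $\square$

\subsection{Proof of Corollary \ref{th:latency}}

A policy exists by Theorem~\ref{th:main}. Requests are dispatched independently, so node $j$ receives a Poisson stream of rate $\Lambda_j$ and is a stable M/G/1 queue. We use two standard facts. First, Poisson arrivals see the stationary workload ${\bf W}_j$ \cite{Wolff}. Second, the Pollaczek--Khinchin formulas \cite[Ch.~5]{Kleinrock} state that
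\[
\EE[{\bf W}_j]=\frac{\Lambda_j\EE[{\bf X}_j^2]}{2(1-\rho_j)},\quad
\Var[{\bf W}_j]=\EE[{\bf W}_j]^2+\frac{\Lambda_j\EE[{\bf X}_j^3]}{3(1-\rho_j)}.
\]

Consider an arriving request for file $i$. For every node $j$, selected or not, let ${\bf Q}_j$ be the workload found there plus a fresh service time. Then ${\bf Q}_j$ has mean $q_j$ and variance $v_j$, and it is independent of the request's set $\cA_i$. Writing $y^+=\max(y,0)$, the latency of the request is
\[
\max_{j\in\cA_i}{\bf Q}_j\le z+\sum_{j\in\cS_i}{\bf 1}_{\{j\in\cA_i\}}({\bf Q}_j-z)^+ .
\]
Taking expectations gives $\bar T_i\le z+\sum_j\pi_{i,j}\EE[({\bf Q}_j-z)^+]$. Finally, $y^+=(y+|y|)/2$, and the Cauchy--Schwarz inequality gives $\EE|{\bf Q}_j-z|\le\sqrt{(q_j-z)^2+v_j}$. This proves (\ref{eq:bound}). $\square$

\end{document}
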